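\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Coding Delay of Dense Network Codes over Heterogeneous Lossy Line Networks of Any Length: Mean, Variance and Failure Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the time $T$ that a random linear network code (dense code) over a field of size $Q$ needs to deliver $k$ packets over a line of $L$ links with independent Bernoulli losses. We assume that the worst link succeeds with probability at most $1-\delta$. The parameters are otherwise free: the links may all differ, $L$ may be much larger than $k$, and $Q$ may be $2$. We give an explicit function $J$ such that $\Pr\{T>t\}\le e^{-J(t)}$ for every slot $t$. We prove that $J$ is the true exponent: for fixed $\delta$ and $Q$, the ratio $-\ln\Pr\{T>t\}/J(t)$ tends to $1$ as $J(t)\to\infty$, uniformly in $k$, $L$ and the links. We also determine the variance of $T$ up to constant factors, and its mean to within a constant number of standard deviations, with constants that depend only on $\delta$ and $Q$. These results replace the asymptotic upper bound of Heidarzadeh and Banihashemi by matching upper and lower bounds. We deduce tail bounds for chunked codes and for Poisson transmissions.
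\end{abstract}

\section{Introduction}
Dense codes deliver a long message over a lossy line network at the rate $p$ of its worst link~\cite{LMKE}. For a message of $k$ packets, the quantity of interest is the coding delay, and in particular its excess over $k/p$, called the overhead.

Pakzad \emph{et al.}~\cite{PFS} bounded the average overhead for two identical links. Dikaliotis \emph{et al.}~\cite{DDHE} assumed a field so large that accidental linear dependence can be ignored. They showed that the mean overhead is bounded in $k$ when the worst link is unique, and proved concentration around the mean. Heidarzadeh and Banihashemi~\cite[Theorem~1]{HB} treated the binary field and $L$ arbitrary links. They showed that, with probability at least $1-\epsilon$, the overhead is
\begin{equation}\label{eq:old}
O\Big(p^{-1}\big(k^2L\log(kL/\epsilon)\big)^{1/3}\Big),\qquad\text{provided that } L\log(kL/\epsilon)=o(k).
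\end{equation}
They also obtained bounds for the chunked codes of~\cite{MHL}. The bound~\eqref{eq:old} comes without a converse, and it does not cover long networks or very small failure probabilities.

Sharper results are known for related models in probability theory. Over an infinitely large field, the network is a series of queues, or equivalently a last-passage percolation model. For such models, see~\cite{Joh} for the homogeneous limit law, \cite{EJS1} for variational centerings with arbitrary parameters, and~\cite{EJ} for large deviations with inhomogeneous parameters. Over a finite field the last-passage formula for the delay fails. The ranks of the nodes then evolve as a special case of the vertex model of~\cite{CP}, whose continuous-time limit is the $q$-TASEP of~\cite{BC}. Limit laws for $q$-TASEP were proved in~\cite{FV,Bar}. In our terms, they concern Poisson transmissions, $L$ proportional to the time, and links that are identical with finitely many exceptions. We know of no two-sided estimate over a finite field that is uniform in the length and the link parameters.

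Our contributions are listed below. They assume that $p\le1-\delta$, and they hold for all $k$, $L$ and link parameters. The explicit quantities $\tau$, $\bar p$, $\sigma$ and $J$ are defined in Section~\ref{sec:setup}.
\begin{itemize}
\item We prove that $\Pr\{T>t\}\le e^{-J(t)}$ (Theorem~\ref{thm:upper}). For fixed $\delta$, the resulting overhead is of smaller order than~\eqref{eq:old} throughout the range of~\eqref{eq:old}.
\item We show that $T$ is concentrated, from both sides, in a window of order $\sigma/\bar p$ around $\tau$, with constants depending only on $\delta$ (Theorem~\ref{thm:conc}).
\item We prove the converse $\Pr\{T>t\}\ge e^{-(1+\eta)J(t)}$ whenever $J(t)$ exceeds a constant depending only on $\eta$, $\delta$ and the field size $Q$ (Theorem~\ref{thm:exp}). This covers all failure probabilities below a small constant, including exponentially small ones.
\item We show that the standard deviation of $T$ is $\sigma/\bar p$ up to factors depending only on $\delta$ and $Q$ (Theorem~\ref{thm:var}). The window above therefore has the optimal order for every such network.
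\end{itemize}

The proofs use no determinantal formulas. Lemma~\ref{lem:mgf} is the analogue of an identity of Rains~\cite{Rains}. Its proof by a change of measure, and its use for upper tail bounds, follow Emrah \emph{et al.}~\cite{EJS2}; Landon and Sosoe~\cite{LS} adapted that method to the stationary six vertex model. Comparison with stationary systems as a route to the other tail is taken from~\cite{BCS,EGO}. Our substitute for the last-passage formula, Lemma~\ref{lem:env}, is in the spirit of the estimates on second class particles in~\cite{BKS,ACH}, and we prove it by linear algebra. The main new work is in Lemmas~\ref{lem:append}--\ref{lem:laplace}, which lead to converse bounds that are uniform over all networks.

\section{Network Model and Problem Setup}
\subsection{Transmission and Loss Model}
The nodes $0,1,\dots,L$ form a line, and link $i$ joins node $i-1$ to node $i$. Node $0$ holds $k\ge1$ message vectors over $\F_Q$. In each slot $t=1,2,\dots$, one packet is sent over each link. On link $i$ it is received with probability $p_i\in(0,1]$, independently of everything else.

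In a \emph{dense code}, every packet is a linear combination, with independent uniform coefficients, of all the vectors that the sender holds. Its global encoding vector travels with it. The \emph{coding delay} $T$ is the first slot after which the global encoding vectors at node $L$ have rank $k$. The case $Q=2$ is the setting of~\cite{HB}.

\subsection{Assumptions}
Memory is unlimited, and no feedback is used before decoding. Within a slot the links act in the order $1,\dots,L$. If a packet can be used only from the next slot on, then shifting the clock of link $i$ by $i-1$ shows that the delay is distributed as $T+L-1$. Throughout,
\[
p:=\min_i p_i\le1-\delta\qquad\text{for some }\delta>0 .
\]

\subsection{Problem Setup}\label{sec:setup}
We describe the distribution of $T$ through the following quantities. Put $\theta=1/Q$ and $\beta_i=(1-p_i)/p_i$. To link $i$ we attach the pairs
\[
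(a,b)=(\beta_i\theta^j,\,1+\beta_i\theta^j),\ \ j\ge0,\qquad\text{and}\qquad (a,b)=(\theta^j,\,1-\theta^j),\ \ j\ge1 .
\]
All pairs satisfy $1/2\le b\le1/p$. For $0\le x<p$, with sums over the pairs of all links, let
\[
m(x)=\sum\frac{ax}{1-bx},\qquad K(x)=xm'(x)-m(x)=\sum\frac{abx^2}{(1-bx)^2},\qquad
\sigma(x)^3=\frac{x^2m''(x)}2=\sum\frac{abx^2}{(1-bx)^3}.
\]
Write $m_i$ for the part of $m$ that comes from link $i$. It is the mean stationary rank difference across that link when innovative packets arrive at rate $x$. Let $\bar p\in(0,p)$ be the solution of $K(\bar p)=k$, and set
\[
\tau=\min_{0<x<p}\frac{k+m(x)}x=m'(\bar p),\qquad \sigma=\sigma(\bar p).
\]

Next let $A(z)=\ln(1+e^z)$ and $\rho(z)=A'(z)$, and define $z_*$ by $\rho(z_*)=p$. For $z<z_*$, put
\[
\Lambda_i(z)=\sum_{j\ge0}\ln\frac{1+\theta^{j+1}e^z}{1-\beta_i\theta^je^z},\qquad \Lambda=\sum_{i=1}^L\Lambda_i,\qquad H_t(z)=tA(z)-\Lambda(z).
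\]
Then $\Lambda_i'(z)=m_i(\rho(z))$. The exponent is
\begin{equation}\label{eq:J}
J(t)=\sup\big\{H_t(u)-H_t(v)-k(u-v):\ v\le u<z_*,\ u-v\le\ln Q\big\}.
\end{equation}
As a function of real $t$, it is convex and $(\ln Q)$-Lipschitz. It vanishes for $t\le\tau$ and increases strictly afterwards. For $0<\epsilon<1$, let $\tau_\epsilon$ be the solution of $J(\tau_\epsilon)=\ln(1/\epsilon)$.

\subsection{Notations}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\delta$ unless we say otherwise. We write $f\asymp g$ for $cg\le f\le Cg$.

Let $t_0=m'(0)$ and $R(z)=m'(\rho(z))$. The function $R$ increases from $t_0$ to $\infty$ on $(-\infty,z_*)$, and
\begin{equation}\label{eq:H2}
H_t'(z)=t\rho(z)-m(\rho(z)),\qquad H_t''(z)=\rho'(z)\,(t-R(z)).
\end{equation}
Since $\rho'=\rho(1-\rho)$, the function $\rho$ changes by a factor of at most $e^s$ over an interval of length $s$. As $m''$ is increasing, for $z\le z'<z_*$ we have
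\begin{equation}\label{eq:reg}
\delta\rho(z)\le\rho'(z)\le\rho(z),\qquad R'(z)\le R'(z')/\delta .
\end{equation}
Term by term, $K(x)/x^2$ and $\sigma(x)$ are increasing, and
\begin{equation}\label{eq:K}
K(x)\le\sigma(x)^3,\qquad \frac{K(x)}x\le m'(x)-t_0\le\frac{2K(x)}x,\qquad m_i(\rho(z))\le\frac1{z_*-z}+C .
\end{equation}
In particular $\sigma\ge1$. For each pair, either $1-b\bar p\ge\delta/2$, or else $b=1+a$ and $a\bar p\ge\delta/2$. In the second case $\sigma^3\ge(\delta/2)^2(1-b\bar p)^{-3}$. Hence
\begin{equation}\label{eq:sigma}
1-b\bar p\ge c/\sigma\ \text{ for every pair},\qquad\text{and so}\qquad k^{1/3}\le\sigma\le Ck^{1/2}.
\end{equation}

\section{Deterministic Regular Transmissions and Bernoulli Losses}
\subsection{Dense Codes}
We first express the code as a Markov chain of ranks and prove the upper bound. We then bound the probability of early decoding, and finally we bound the probability of late decoding from below.

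\subsubsection{Rank Processes and the Upper Bound}
Let $D(t)$ be the rank at the sink after slot $t$ when the source sends a new linearly independent symbol in every slot.

\begin{lemma}\label{lem:red}
(i) The variables $T$ and $D(t)$ can be coupled so that $\Pr\{T>t\mid D(t)\}$ equals $1$ if $D(t)<k$, and lies between $\theta^{D(t)-k+1}$ and $\theta^{D(t)-k}$ otherwise. (ii) Reversing the order of the links does not change the law of $D(t)$.
\end{lemma}
\begin{IEEEproof}
We have $D(t)=\operatorname{rank}\mathbf M$, where $\mathbf M=\mathbf E_L\mathbf C_{L-1}\mathbf E_{L-1}\cdots\mathbf C_1\mathbf E_1$. Here $\mathbf E_i$ is the $t\times t$ diagonal matrix of successes on link $i$, each $\mathbf C_i$ is a uniform lower-triangular matrix, and all factors are independent. Transposing $\mathbf M$ and reversing the order of the slots gives (ii).

The decoding matrix of the actual code is $\mathbf M\mathbf G$, with $\mathbf G$ an independent uniform $t\times k$ matrix. Given $\mathbf M$, its rank is distributed as that of a uniform $D(t)\times k$ matrix. For $D(t)\ge k$, this rank is less than $k$ with probability $1-\prod_{j=0}^{k-1}(1-\theta^{D(t)-j})$. Since $\theta/(1-\theta)\le1$, (i) follows.
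\end{IEEEproof}

The subspaces known to the nodes are nested. A received packet is therefore innovative with probability $1-\theta^g$, where $g$ is the rank difference between sender and receiver. Introduce independent \emph{marks} $\xi_i(t)$. The mark is $\infty$ if the packet is lost, and otherwise it is a positive integer with $\Pr\{\xi_i(t)>g\}=\theta^g$. A \emph{rank process} is an integer-valued solution of
\begin{equation}\label{eq:dyn}
d_i(t)=d_i(t-1)+\mathbf 1\{\xi_i(t)\le d_{i-1}(t)-d_i(t-1)\},\qquad 1\le i\le L .
\end{equation}
Its \emph{boundary data} are the initial values $d_0(0)\ge\dots\ge d_L(0)$ and a nondecreasing input $d_0(\cdot)$. They are independent of the marks. We call $d_{i-1}(t)-d_i(t)$ the \emph{gap} and $d_{i-1}(t)-d_i(t-1)$ the \emph{load} of link $i$.

The dense code has $d_0\equiv k$ and $d_i(0)=0$ for $i\ge1$. An \emph{unlimited source} is the input $d_0(t)=n+t$ with $n\to\infty$; over a finite horizon, $d_1,\dots,d_L$ eventually do not depend on $n$. With an unlimited source and $d_i(0)=0$ for $i\ge1$, the process $d_L$ has the law of $D$, and we identify the two.

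Write $d\preceq d'$ if every initial gap and every input increment of $d$ is at most the corresponding one of $d'$.

\begin{lemma}\label{lem:mono}
Let $d,d'$ be rank processes with the same marks. (i) If $d\le d'$ on the boundary, then $d\le d'$ everywhere. This remains true if the marks of $d'$ are decreased. (ii) If $d\preceq d'$, then all gaps, loads and increments of $d$ are at most those of $d'$.
\end{lemma}
\begin{IEEEproof}
Use induction over the updates~\eqref{eq:dyn}. In (i), the order can be lost only if $d_i(t-1)=d_i'(t-1)$, and then the load of $d'$ is at least that of $d$. In (ii), a load $g$ produces the increment $\mathbf 1\{\xi\le g\}$ and the new gap $g-\mathbf 1\{\xi\le g\}$. Both are nondecreasing in $g$.
\end{IEEEproof}

For $z<z_*$ and $g\ge0$, let
\[
\pi_{i,z}(g)=e^{zg-\Lambda_i(z)}\prod_{l=1}^g\frac{\beta_i+\theta^l}{1-\theta^l}.
\]
This is a probability distribution by the $q$-binomial theorem, which states that
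$\sum_{g\ge0}y^g\prod_{l=1}^g\frac{\beta+\theta^l}{1-\theta^l}=\prod_{j\ge0}\frac{1+\theta^{j+1}y}{1-\beta\theta^jy}$ for $|\beta y|<1$. Being an exponential family, it is stochastically increasing in $z$.

Let $X^{v,u}(t)$ be $d_L(t)$ for the process with $d_0(0)=0$, independent initial gaps with laws $\pi_{i,v}$, and independent Bernoulli$(\rho(u))$ input increments. The value $v=-\infty$ stands for zero initial gaps. The value $u=\infty$ stands for an unlimited source, with $d_1(0),\dots,d_L(0)$ unchanged. We use the same marks for all $(v,u)$, and couple the gaps and the input increments monotonically. By Lemma~\ref{lem:mono}, $X^{v,u}$ decreases in $v$ and increases in $u$, and $X^{v,u}\le X^{-\infty,\infty}=D$.

\begin{lemma}\label{lem:mgf}
For real $u,v<z_*$, the increments of $X^{u,u}$ are i.i.d.\ Bernoulli$(\rho(u))$, and
\[
\E\,e^{(v-u)X^{v,u}(t)}=e^{H_t(v)-H_t(u)} .
\]
\end{lemma}
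\begin{IEEEproof}
The first claim is a Burke property, as in~\cite{HsuB}. Write $\pi=\pi_{i,u}$, $\rho=\rho(u)$ and $s_g=p_i(1-\theta^g)$. Then $\pi(g-1)\rho(1-s_g)=\pi(g)(1-\rho)s_g$, where $\pi(-1)=0$. Suppose that the gap and the incoming increment are independent with laws $\pi$ and Bernoulli$(\rho)$. The load then has law $P(g)=\pi(g)(1-\rho)+\pi(g-1)\rho$, and
\[
P(g)s_g=\pi(g-1)\rho,\qquad P(g)(1-s_g)=\pi(g)(1-\rho).
\]
So the new gap and the outgoing increment are again independent with these laws. By induction on $t$, the link turns an i.i.d.\ Bernoulli$(\rho)$ input into an i.i.d.\ Bernoulli$(\rho)$ output. Induction on $i$ proves the first claim.

Write $X^{v,u}(t)=O-I$, where $I$ is the sum of the initial gaps and $O=d_L(t)-d_L(0)$. Multiplying the law of the gaps by $e^{(u-v)I}$ turns it into $e^{\Lambda(u)-\Lambda(v)}\prod_i\pi_{i,u}$. Under the latter gap laws $O$ is binomial, with $\E e^{(v-u)O}=e^{t(A(v)-A(u))}$.
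\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let $p<1$. For every integer $t\ge0$,
\[
\Pr\{T>t\}\le e^{-J(t)} .
\]
Hence $T\le\lceil\tau_\epsilon\rceil$ with probability at least $1-\epsilon$. Moreover,
\[
\tau_\epsilon\le\tau+\frac{4\sigma\ln^{2/3}(1/\epsilon)+6\ln(1/\epsilon)}{\bar p}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\lambda=u-v\in[0,\ln Q]$. By Lemmas~\ref{lem:red} and~\ref{lem:mgf},
\[
\Pr\{T>t\}\le\E e^{-\lambda(D(t)-k)}\le e^{\lambda k}\,\E e^{-\lambda X^{v,u}(t)}=e^{\lambda k+H_t(v)-H_t(u)} .
\]
This proves the first bound.

For the last bound, let $F(x)=m(x)-m(\bar p)-m'(\bar p)(x-\bar p)\ge0$. For real $t=\tau+\chi\sigma/\bar p$ with $\chi\ge0$, \eqref{eq:H2} gives
\begin{equation}\label{eq:F}
H_t'(z)-k=\chi\sigma\rho(z)/\bar p-F(\rho(z)).
\end{equation}
Choose $\rho(u)=\bar p$ and $\lambda=\min\{\sqrt\chi/(2\sigma),\ln2\}$. On $[u-\lambda,u]$ we have $\rho(z)\ge\bar p/2$ and $F(\rho(z))\le\sigma^3\lambda^2\le\chi\sigma/4$. Integrating~\eqref{eq:F} over this interval,
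\begin{equation}\label{eq:Jlow}
J(\tau+\chi\sigma/\bar p)\ge\lambda\chi\sigma/4\ge\min\{\chi^{3/2}/8,\ \chi\sigma/6\}.
\end{equation}
The bound on $\tau_\epsilon$ follows.
\end{IEEEproof}

\subsubsection{Concentration}
A converse needs upper bounds on $D$, and Lemma~\ref{lem:mono}(i) points the other way. It shows that the process started from the minimum of two boundary data lies below both of the corresponding processes. The next lemma shows that it lies only slightly below their minimum, however large the network is.

\begin{lemma}\label{lem:env}
Let $d^-\preceq d\preceq d^+$ be rank processes with the same marks, and suppose that $d=\min\{d^-,d^+\}$ on the boundary. Then, for $r\ge0$,
\begin{equation}\label{eq:env}
\Pr\big\{d_L(t)\le\min\{d_L^-(t),d_L^+(t)\}-r\big\}\le16\,\theta^{r^2}.
\end{equation}
For $0\le\lambda\le2\ln Q$, with a constant $C_Q$ that depends only on $Q$,
\begin{equation}\label{eq:envmgf}
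\E e^{-\lambda d_L(t)}\le C_Q\big(\E e^{-\lambda d^-_L(t)}+\E e^{-\lambda d^+_L(t)}\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Condition on the whole of $d^-$ and $d^+$ up to time $t$. We prove~\eqref{eq:env} conditionally, and~\eqref{eq:envmgf} then follows by summing over $r$.

The conditioning restricts each mark to a set, so the marks remain independent. Put $e=d^+-d^-$, which is now deterministic, and $f=d-d^-$. By Lemma~\ref{lem:mono}(ii), the three loads at any update satisfy $g^-\le g\le g^+$. The value $f_i$ can change only when $e_i$ increases, that is, when $g^-<\xi\le g^+$. At such an update, in slot $s$, the value $f_i$ increases by one with probability
\begin{equation}\label{eq:step}
\frac{\theta^{g^-}-\theta^{g}}{\theta^{g^-}-\theta^{g^+}}=\frac{1-\theta^{f_{i-1}(s)-f_i(s-1)}}{1-\theta^{e_{i-1}(s)-e_i(s-1)}} .
\end{equation}
On the boundary, $f=\min\{e,0\}$.

We now realize $f$ by linear algebra. Let $n=\max\{0,-e_L(0)\}$, and fix a coordinate space $V$ over $\F_Q$ of dimension at least $n+\max\{e_0(t),0\}$. We construct subspaces $U_i(s)\subseteq V$ of dimension $e_i(s)+n$. On the boundary, $U_i(s)$ is spanned by the first $e_i(s)+n$ basis vectors. Since $d^-\preceq d^+$, we have $U_L(0)\subseteq\dots\subseteq U_0(0)\subseteq\dots\subseteq U_0(t)$. For $i\ge1$, if $e_i$ increases in slot $s$, we extend $U_i(s-1)$ by a uniform vector of $U_{i-1}(s)\setminus U_i(s-1)$. Otherwise $U_i(s)=U_i(s-1)$.

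Let $\Phi:V\to\F_Q^n$ be an independent uniform linear map, and put $\tilde f_i(s)=\dim\Phi(U_i(s))-n$. The vectors of $U_{i-1}(s)$ that $\Phi$ maps into $\Phi(U_i(s-1))$ form a fraction $\theta^{\tilde f_{i-1}(s)-\tilde f_i(s-1)}$ of that space, and they include $U_i(s-1)$. So for each fixed $\Phi$, the process $\tilde f$ has the transition probabilities~\eqref{eq:step}.

Let $\mathcal E$ be the event that $\Phi$ maps the first $n$ basis vectors to a basis. Then $\Pr\{\mathcal E\}\ge\prod_{j\ge1}(1-2^{-j})>1/4$. On $\mathcal E$ we have $\tilde f=\min\{e,0\}$ on the boundary. Hence $f$ has the law of $\tilde f$ given $\mathcal E$.

Without conditioning on $\mathcal E$, the space $U_L(t)$ is independent of $\Phi$. Thus $\tilde f_L(t)+n$ is the rank of a uniform matrix with sides $n$ and $e_L(t)+n$. Call these sides $n_1\le n_2$. We may take $r$ to be an integer with $r\le n_1$. If the rank is at most $n_1-r$, then the matrix annihilates an $r$-dimensional subspace of $\F_Q^{n_1}$. There are at most $4Q^{r(n_1-r)}$ such subspaces, and each is annihilated with probability $\theta^{rn_2}$. Therefore
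\[
\Pr\{\tilde f_L(t)\le\min\{e_L(t),0\}-r\}\le4\theta^{r^2}.
\]
Dividing by $\Pr\{\mathcal E\}$ proves~\eqref{eq:env}.
\end{IEEEproof}

The lemma applies to the triple $(X^{v',u},X^{v,u},X^{v,u'})$ whenever $v'\le v$ and $u\le u'$. The case $u'=\infty$ follows by taking a limit.

To relate $D$ to these processes, we append to the network with an unlimited source a link $L+1$ with success probability $\rho(u)$. For $s\le t$, let $Y^u_s(t)$ be the gap of this link at time $t$ if the gap is reset to zero at time $s$. Let $D^u_s(t)=D(t)-Y^u_s(t)$ be the rank at its receiving end. Lemma~\ref{lem:mono}(i), applied to the last link alone, gives
\begin{equation}\label{eq:reset}
D^u_0(t)\le D^u_s(t)\le D^u_0(t)+Y^u_0(s).
\end{equation}
By Lemma~\ref{lem:red}(ii), $D^u_0(t)$ has the law of $X^{-\infty,u}(t)$ for the reversed network. The function $H_t$ does not depend on the order of the links. Every estimate on $X^{-\infty,u}(t)$ in terms of $H_t$ therefore holds for $D^u_0(t)$.

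\begin{lemma}\label{lem:append}
Let $\mu,\nu,\gamma,r,r'>0$.

(i) If $v+\mu<z_*$ and $H_t''\ge\gamma/\mu^2$ on $[v-\mu,v+\mu]$, then
\[
\Pr\{D_0^{v-\mu}(t)\ge H_t'(v)\}\le16\theta^{r^2}+2e^{\mu r-\gamma/2}.
\]

(ii) Suppose that $w=z_*$, or that $w<z_*$ and $H_t''\le-\gamma/\mu^2$ on $[w-2\mu,w]$. Then, for all real $u$ and all $s\le t$,
\[
\Pr\{Y^u_s(t)\ge2r+r'\}\le16\theta^{r^2}+2e^{\mu r-\gamma/2}+C_\nu e^{-\nu r}+\Pr\{B\ge r'\}.
\]
Here $C_\nu=8\exp(e^\nu/\delta)$, and $B$ is binomial with $t-s$ trials and success probability $\max\{\rho(w+2\nu)-\rho(u),0\}$.
\end{lemma}
\begin{IEEEproof}
We omit the argument $t$ of $X$.

(i) Put $y=H_t'(v)$. Then $H_t(v\pm\mu)-H_t(v)\ge\pm\mu y+\gamma/2$. Lemma~\ref{lem:mgf} and Markov's inequality give
\[
\Pr\{X^{v,v+\mu}\le y\}\le e^{-\gamma/2},\qquad\Pr\{X^{v,v-\mu}\ge y-r\}\le e^{\mu r-\gamma/2}.
\]
Outside these two events and the event in~\eqref{eq:env},
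\[
\min\{X^{-\infty,v-\mu},X^{v,v+\mu}\}<X^{v,v-\mu}+r<y<X^{v,v+\mu}.
\]
This forces $X^{-\infty,v-\mu}<y$.

(ii) First let $w<z_*$, and put $\Delta=X^{w,\infty}-X^{w,w}$. With $v=w-\mu$ and $y=H_t'(v)$, we have $H_t(v\pm\mu)-H_t(v)\le\pm\mu y-\gamma/2$. As before,
\[
\Pr\{X^{v-\mu,v}\le y\}\le e^{-\gamma/2},\qquad\Pr\{X^{w,v}\ge y-r\}\le e^{\mu r-\gamma/2}.
\]
Outside these events and the event in~\eqref{eq:env}, we have $\min\{X^{v-\mu,v},X^{w,\infty}\}<X^{w,v}+r<X^{v-\mu,v}$. This forces $X^{w,\infty}<X^{w,v}+r\le X^{w,w}+r$. Hence
\begin{equation}\label{eq:Delta}
\Pr\{\Delta\ge r\}\le16\theta^{r^2}+2e^{\mu r-\gamma/2}.
\end{equation}
By Lemma~\ref{lem:mono}(ii), the increments of both $D$ and $X^{w,w}$ are at most those of $X^{w,\infty}$. So, up to time $t$, there are at most $\Delta$ slots in which $D$ increases and $X^{w,w}$ does not.

We compare the appended link with a reference link. The reference link has success probability $\rho(w+2\nu)$ and is fed by the increments of $X^{w,w}$. It starts at time $s$ from an independent gap with its stationary law for the parameter $w$. Couple the losses on the two links monotonically, and use equal marks when both succeed.

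The map $g\mapsto g-\mathbf 1\{\xi\le g\}$ is nondecreasing and $1$-Lipschitz. The positive part of the appended gap minus the reference gap can thus grow in only two ways, each time by at most one. Either $D$ increases and $X^{w,w}$ does not, or the reference link succeeds and the appended link fails. Therefore $Y^u_s(t)\le\Delta+Y+B$, where $Y$ is the reference gap at time $t$. By the proof of Lemma~\ref{lem:mgf}, $Y$ has the stationary law, so
\[
\E e^{\nu Y}=\prod_{j\ge0}\frac{1-\theta^je^{-2\nu}}{1-\theta^je^{-\nu}}\prod_{j\ge1}\frac{1+\theta^je^{w+\nu}}{1+\theta^je^{w}}\le8\exp(e^{w+\nu})\le C_\nu .
\]
This proves (ii) for $w<z_*$.

The hypothesis on $H_t''$ was used only for~\eqref{eq:Delta}. As $w\uparrow z_*$, the initial gap of a worst link tends to infinity in probability, so $X^{w,w}\to-\infty$ in probability. Since $X^{-\infty,w}\ge0$, applying~\eqref{eq:env} to $(X^{-\infty,w},X^{w,w},X^{w,\infty})$ gives $\limsup\Pr\{\Delta\ge r\}\le16\theta^{r^2}$. The case $w=z_*$ follows in the limit.
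\end{IEEEproof}

For the binomial term we use the standard bound $\Pr\{B\ge r'\}\le(e\,\E B/r')^{r'}$.

\begin{lemma}\label{lem:ranktail}
Let $t>t_0$ be an integer, let $R(\zeta)=t$, and put $x=\rho(\zeta)$. For $1\le N\le cK(x)$,
\[
\Pr\{D(t)\ge K(x)+C\sigma(x)N^{2/3}\}\le Ce^{-cN}.
\]
\end{lemma}
\begin{IEEEproof}
For $0<\mu\le1$, put $G=t-R(\zeta-\mu)$. The quantity $x\mu^2G$ is continuous in $\mu$ and tends to $0$ with $\mu$. At $\mu=1$, the convexity of $m'$ and~\eqref{eq:K} show that it is at least $(x-\rho(\zeta-1))(t-t_0)\ge cK(x)$. We can therefore choose $\mu$ so that $x\mu^2G=N$. Since $G\le m''(x)x\mu$, we have $N\le2\sigma(x)^3\mu^3$, and hence $N/\mu\le2\sigma(x)N^{2/3}$.

Let $u=\zeta-3\mu$ and $s=\max\{0,\lfloor R(\zeta-7\mu)-G\rfloor\}$. By~\eqref{eq:reg}, $t-s\le CG+1$. By~\eqref{eq:reset},
\[
D(t)\le D^u_0(t)+Y^u_0(s)+Y^u_s(t).
\]
We bound the three terms by Lemma~\ref{lem:append}, with $\gamma=cN$, $\nu=\mu$ and $r=\gamma/(4\mu)$. Each of the following bounds fails with probability at most $Ce^{-cN}$.
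\begin{itemize}
\item On $[\zeta-3\mu,\zeta-\mu]$ we have $t-R\ge G$. Part (i), with $v=\zeta-2\mu$, gives $D_0^u(t)<\max H_t'=K(x)$.
\item If $s=0$, then $Y_0^u(s)=0$. Otherwise $R-s\ge G$ on $[\zeta-7\mu,\zeta-5\mu]$. Part (ii) at time $s$, with $w=\zeta-5\mu$, has $B=0$ and gives $Y^u_0(s)<3r$.
\item Let $w=\min\{\zeta+3\mu,z_*\}$. If $w<z_*$, then $R-t\ge\delta G$ on $[w-2\mu,w]$ by~\eqref{eq:reg}. In either case $\E B\le C(G+1)x\mu\le CN/\mu$. Part (ii), with $r'$ a large multiple of $N/\mu$, gives $Y^u_s(t)<CN/\mu$.
\end{itemize}
Adding the three bounds proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:conc}
Let $p\le1-\delta$. There are constants $c,C>0$, depending only on $\delta$, such that for all $\chi\ge0$,
\[
\Pr\{|T-\tau|\ge\chi\sigma/\bar p\}\le C\exp\big(-c\min\{\chi^{3/2},\chi\sigma\}\big).
\]
In particular, $|\E T-\tau|\le C\sigma/\bar p$ and $\operatorname{Var}T\le C\sigma^2/\bar p^{\,2}$.
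\end{theorem}
\begin{IEEEproof}
The upper tail follows from Theorem~\ref{thm:upper} and~\eqref{eq:Jlow}; rounding is harmless because $\sigma/\bar p\ge1$. For the lower tail, let $t=\lfloor\tau-\chi\sigma/\bar p\rfloor$. We distinguish three ranges.

Suppose that $k\ge4$ and $\chi\sigma\le k/4$. Then $\tau-t\le k/(2\bar p)$, so $t>t_0$ by~\eqref{eq:K}. Let $m'(x)=t$. Since $K'(x)=xm''(x)$, we have
\[
x(\tau-t)\le k-K(x)\le\bar p(\tau-t).
\]
Thus $K(x)\ge k/2$, and $x\ge\bar p/\sqrt2$ because $K(x)/x^2$ is increasing. It follows that $K(x)\le k-\chi\sigma/\sqrt2$. Also $\sigma(x)\le\sigma$ and $\chi^{3/2}\le(k/\sigma)^{3/2}\le k$. Apply Lemma~\ref{lem:ranktail} with $N$ a small multiple of $\chi^{3/2}$; if this $N$ is less than $1$, there is nothing to prove. We get $\Pr\{T\le t\}\le\Pr\{D(t)\ge k\}\le Ce^{-c\chi^{3/2}}$.

By monotonicity in $\chi$, the same bound holds for all $\chi\sigma\le4k$ after changing $c$. For $k<4$ this range has $\chi\le12$ and is covered by enlarging $C$.

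Finally, let $\chi\sigma\ge4k$. Decoding requires a packet that involves the first message vector. Hence $T\ge\sum_iZ_i$, where the independent variables $Z_i$ count the failures before a success of probability $p_i(1-\theta)$. We have $\E Z_i=(\beta_i+\theta)/(1-\theta)=m_i'(0)$, and
\[
\E Z_i^2=\E Z_i+2(\E Z_i)^2\le20\big(\beta_i(1+\beta_i)+\theta(1-\theta)\big).
\]
So $\sum_i\E Z_i=t_0$ and $\sum_i\E Z_i^2\le20\sum ab\le20k/\bar p^{\,2}$. By~\eqref{eq:K}, $t_0-t\ge\chi\sigma/(2\bar p)$. The Chernoff bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
\[
\Pr\{T\le t\}\le\exp\Big(-\frac{(t_0-t)^2}{2\sum_i\E Z_i^2}\Big)\le e^{-\chi\sigma/40}.
\]
The moment bounds follow by integration, since $\sigma\ge1$.
\end{IEEEproof}

\subsubsection{The Exact Exponent and the Variance}
In this part, constants may also depend on $Q$. Fix an integer $t>t_0$ and a number $0<\lambda\le2\ln Q$. For $u<z_*$, put
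\[
\phi_t(u)=H_t(u-\lambda)-H_t(u),\qquad S(u)=\frac{m(\rho(u))-m(\rho(u-\lambda))}{\rho(u)-\rho(u-\lambda)},\qquad G(u)=S(u)-R(u-\lambda).
\]
By Lemma~\ref{lem:mgf}, $\E e^{-\lambda X^{u-\lambda,u}(t)}=e^{\phi_t(u)}$. Write $x=\rho(u)$ and $x'=\rho(u-\lambda)$, so that $x-x'\asymp\lambda x$. Then
\begin{equation}\label{eq:phi}
\phi_t'(u)=(x-x')(S(u)-t),\quad S(u)=\sum\frac a{(1-bx)(1-bx')},\quad G(u)=\sum\frac{ab\,(x-x')}{(1-bx)(1-bx')^2}.
\end{equation}
Differentiate $S$ term by term, and use
\[
1\le\frac{1-bx'}{1-bx}\le1+\frac{x-x'}{p-x}\le1+\frac{C\lambda}{z_*-u}.
\]
Together with the formula for $G$, this gives
\begin{equation}\label{eq:S}
\frac{cG(u)}\lambda\le S'(u)\le CG(u)\Big(\frac1\lambda+\frac1{z_*-u}\Big),\qquad G(u)\le CG(u')\ \text{ for }u\le u'<z_* .
\end{equation}
Moreover, $S(u)$ is the average of the convex function $m'$ over $[x',x]$. Hence $(x-x')m''(x')/2\le G(u)\le R(u)-S(u)$. With~\eqref{eq:reg}, we obtain
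\begin{equation}\label{eq:G}
c\lambda R'(u-\lambda)\le G(u)\le R(u)-S(u)\le\lambda R'(u)/\delta,\qquad R(u-\lambda)-R(u-2\lambda)\le CG(u).
\end{equation}

The function $S$ increases from $t_0$ to $\infty$. So $\phi_t$ has a unique minimizer $\hat u$, given by $S(\hat u)=t$. Define
\[
\Gamma(\lambda)=\phi_t(\hat u),\qquad\hat G=G(\hat u),\qquad N=N(\lambda)=\rho(\hat u)\lambda^2\hat G .
\]

\begin{lemma}\label{lem:laplace}
We always have $\ln\E e^{-\lambda D(t)}\le\Gamma(\lambda)$. For every $\eta>0$ there is $N_0=N_0(\eta,\delta,Q)$ such that $N\ge N_0$ implies
\[
\ln\E e^{-\lambda D(t)}\ge\Gamma(\lambda)-\eta N .
\]
\end{lemma}
\begin{IEEEproof}
The upper bound follows from $D\ge X^{\hat u-\lambda,\hat u}$. For the lower bound it suffices to take $\eta<1$ and obtain the error $5\eta N$. We choose a large number $M\ge4$, then a small number $\kappa\in(0,1)$, and then $N_0$. The constants $c,C$ do not depend on these choices or on $\eta$.

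Put $u=\hat u-\kappa\lambda$ and $W=\kappa^2\hat G$. Since $\hat G\ge cN$, we may assume that $W\ge2$. For $z\in[u,\hat u]$ we have $G(z)\ge\hat G-(t-S(u))$. Integrating the lower bound in~\eqref{eq:S} gives the first inequality below, and $S(u)\ge R(\hat u-2\lambda)$ with~\eqref{eq:G} gives the second:
\begin{equation}\label{eq:slack}
c\kappa\hat G\le t-S(u)\le C\hat G .
\end{equation}

A \emph{segment} is a set $\mathcal I$ of consecutive links that contains a worst link. Viewed as a network, it has the same $z_*$, and its functions satisfy~\eqref{eq:phi}--\eqref{eq:G} and $G^{\mathcal I}\le G$.

\emph{Claim.} Let $\mathcal I$ be a segment, and let $t_2$ be an integer with $W\le t_2-S^{\mathcal I}(u)\le\kappa^{1/3}\hat G$. Suppose that $z_*-\hat u\le\lambda$, or that $\mathcal I$ is the whole network and $t_2=t$. Then
\begin{equation}\label{eq:claim}
\ln\E e^{-\lambda D^{\mathcal I}(t_2)}\ge\phi^{\mathcal I}_{t_2}(u)-2\eta N .
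\end{equation}

We prove the claim in Steps 1--4. There, all processes and functions refer to $\mathcal I$, while the numbers $\hat u$, $\hat G$ and $N$ keep their meaning. Write $\phi=\phi_{t_2}(u)$ and $t_1=\max\{0,\lfloor S(u)-W\rfloor\}$.

\emph{Step 1: the appended link.} By~\eqref{eq:S}, $S'\le C\hat G/(\kappa\lambda)$ within distance $\kappa\lambda/2$ of $u$. So, with $h=c\kappa^3\lambda$, we have $|S(z)-S(u)|\le W/2$ for $|z-u|\le h$. By~\eqref{eq:phi},
\begin{equation}\label{eq:gain}
\phi_{t_2}(u+h)\le\phi-c\kappa^5N,\qquad\text{and}\qquad\phi_{t_1}(u-h)\le\phi_{t_1}(u)-c\kappa^5N\ \text{ if }t_1>0 .
\end{equation}
Apply~\eqref{eq:envmgf} at time $t_2$ to $(X^{-\infty,u},X^{u-\lambda,u},X^{u-\lambda,u+h})$ on the reversed segment. Since $X^{u-\lambda,u+h}\ge X^{u+h-\lambda,u+h}$, we get
\[
e^{\phi}\le C\,\E e^{-\lambda D^u_0(t_2)}+Ce^{\phi-c\kappa^5N}.
\]
For large $N$, it follows that $\E e^{-\lambda D^u_0(t_2)}\ge ce^\phi$.

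\emph{Step 2: resetting the link at time $t_1$.} We show that
\begin{equation}\label{eq:first}
\E e^{-\lambda D^u_{t_1}(t_2)}\ge ce^{\phi}.
\end{equation}
For $t_1=0$ this is Step~1. Otherwise, apply~\eqref{eq:envmgf} to the appended link alone, from time $t_1$ to time $t_2$. Take $d^-=D^u_{t_1}$ and $d=D^u_0$, both with input $D$. Let $d^+$ start from $D_0^u(t_1)$ with input $D+n$, and let $n\to\infty$. Then $d^+(t_2)$ is $D_0^u(t_1)$ plus an independent binomial variable with $t_2-t_1$ trials and success probability $\rho(u)$. Using $X^{-\infty,u}\ge X^{u-h-\lambda,u-h}$ and~\eqref{eq:gain},
\[
\ln\E e^{-\lambda d^+(t_2)}\le\phi_{t_1}(u-h)+(t_2-t_1)\big(A(u-\lambda)-A(u)\big)\le\phi-c\kappa^5N .
\]
So~\eqref{eq:first} holds for large $N$.

\emph{Step 3: a second moment.} By~\eqref{eq:S} and~\eqref{eq:G}, $t_2-R(u-2\lambda)\le C\hat G$. Hence $H_{t_2}''\le CN/\lambda^2$ on $[u-2\lambda,u]$. By~\eqref{eq:reset}, the inequality $X^{-\infty,u}\ge X^{u-2\lambda,u}$, and Lemma~\ref{lem:mgf},
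\begin{equation}\label{eq:second}
\ln\E e^{-2\lambda D^u_{t_1}(t_2)}\le H_{t_2}(u-2\lambda)-H_{t_2}(u)\le2\phi+C_1N,
\end{equation}
where $C_1$ depends only on $\delta$ and $Q$.

\emph{Step 4: removing the appended link.} Apply Lemma~\ref{lem:append}(ii) to $Y^u_{t_1}(t_2)$ with
\[
\mu=\lambda,\quad\nu=M\lambda,\quad w=\min\{u+M\lambda,z_*\},\quad\gamma=\delta^3(M-3)N,\quad r=r'=\frac{\eta N}{3\lambda}.
\]
We check its hypothesis. If $w<z_*$, then $z_*-\hat u>\lambda$, so $\mathcal I$ is the whole network and $t_2=t\le R(\hat u)$. Every $z\in[w-2\mu,w]$ is at least $\hat u+(M-3)\lambda$. By~\eqref{eq:reg} and~\eqref{eq:G},
\[
R(z)-t\ge\delta(M-3)\lambda R'(\hat u)\ge\delta^2(M-3)\hat G .
\]
Thus $H_t''(z)\le-\gamma/\mu^2$, as required.

Choose $M$ so large that $\gamma/2-\mu r$ and $\nu r$ are both at least $(C_1+2)N$. We have $t_2-t_1\le3\kappa^{1/3}\hat G$ and $w+2\nu-u\le3M\lambda$. So $\E B\le C_M\kappa^{1/3}N/\lambda$, where $C_M$ depends only on $M$, $\delta$ and $Q$. As $r'\ge c\eta N$, a small enough $\kappa$ gives $\Pr\{B\ge r'\}\le e^{-(C_1+2)N}$. Finally, $\theta^{r^2}\le e^{-c\eta^2N^2}$, and $C_\nu$ is bounded in terms of $M$, $\delta$ and $Q$. For large $N$, therefore,
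\[
\Pr\{Y^u_{t_1}(t_2)\ge\eta N/\lambda\}\le e^{-(C_1+1)N}.
\]
Split the expectation in~\eqref{eq:first} according to this event. On the event, use the Cauchy--Schwarz inequality and~\eqref{eq:second}. This gives
\[
ce^\phi\le e^{\eta N}\,\E e^{-\lambda D(t_2)}+e^{\phi-N/2},
\]
which proves the claim for large $N$.

We return to the whole network and distinguish two cases.

\emph{Case 1: $z_*-\hat u\ge\sqrt\kappa\,\lambda$.} By~\eqref{eq:S}, $t-S(u)\le C\sqrt\kappa\,\hat G$. Together with~\eqref{eq:slack}, this shows that for small $\kappa$ the claim applies to the whole network with $t_2=t$. Since $\phi_t(u)\ge\Gamma(\lambda)$, the lemma follows.

\emph{Case 2: $z_*-\hat u<\sqrt\kappa\,\lambda$.} Let $j$ be a worst link. Consider the segments $\mathcal I'=\{1,\dots,j\}$ and $\mathcal I''=\{j,\dots,L\}$, and put
\[
t'=\lceil S^{\mathcal I'}(u)+W\rceil,\qquad t''=\lceil S^{\mathcal I''}(u)+W\rceil,\qquad s=t-t'-t'' .
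\]
For small $\kappa$ the claim applies to $(\mathcal I',t')$ and to $(\mathcal I'',t'')$. We have $S^{\mathcal I'}+S^{\mathcal I''}=S+S^{\{j\}}$. By the last bound in~\eqref{eq:K}, $S^{\{j\}}(u)\le C\hat G/(\kappa N)\le W$ for large $N$. So~\eqref{eq:slack} gives $0\le s\le C\hat G$ for small $\kappa$.

At time $t'$, node $j$ has rank $D^{\mathcal I'}(t')$. During the next $s$ slots, its rank grows by at most the number $Z$ of successes on link $j$. At time $t'+s$, raise the ranks of nodes $j+1,\dots,L$ to that of node $j$, and give link $j$ an unlimited source. By Lemma~\ref{lem:mono}(i),
\[
D(t)\le D^{\mathcal I'}(t')+Z+D^{\mathcal I''}(t''),
\]
where the three terms use disjoint slots and are independent.

Since $z_*-u\le2\sqrt\kappa\,\lambda$ and $s\le C\hat G$,
\[
\ln\E e^{-\lambda Z}=s\big(A(z_*-\lambda)-A(z_*)\big)\ge s\big(A(u-\lambda)-A(u)\big)-C\sqrt\kappa\,N .
\]
Also $\phi^{\mathcal I'}_{t'}(u)+\phi^{\mathcal I''}_{t''}(u)=\phi_{t-s}(u)+\Lambda_j(u)-\Lambda_j(u-\lambda)\ge\phi_{t-s}(u)$. Using~\eqref{eq:claim} twice, we obtain, for small $\kappa$,
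\[
\ln\E e^{-\lambda D(t)}\ge\phi_t(u)-4\eta N-C\sqrt\kappa\,N\ge\Gamma(\lambda)-5\eta N .
\]
\end{IEEEproof}

We can now show that Theorem~\ref{thm:upper} is sharp. Let $t_\epsilon$ be the least integer $t$ with $\Pr\{T>t\}\le\epsilon$. This is the best possible bound on the coding delay at failure probability $\epsilon$.

\begin{theorem}\label{thm:exp}
Let $p\le1-\delta$ and $0<\eta<1$. There are $J_0$ and $\epsilon_0>0$, depending only on $\eta$, $\delta$ and $Q$, such that for all $k$, $L$ and $\{p_i\}$,
\[
e^{-(1+\eta)J(t)}\le\Pr\{T>t\}\le e^{-J(t)}\qquad\text{for every integer $t$ with }J(t)\ge J_0,
\]
and
\[
\tau+(1-\eta)(\tau_\epsilon-\tau)\le t_\epsilon\le\lceil\tau_\epsilon\rceil\qquad\text{for every }0<\epsilon\le\epsilon_0 .
\]
\end{theorem}
\begin{IEEEproof}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bounds, let $J(t)>0$, so that $t>\tau>t_0$.

We first let $\lambda$ vary. Put $\hat v=\hat u-\lambda$ and $y(\lambda)=H_t'(\hat v)=H_t'(\hat u)$, so that $\Gamma'=-y$. Let
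\[
P=H_t''(\hat v)=\rho'(\hat v)\hat G,\qquad P'=-H_t''(\hat u)\ge\rho'(\hat u)\hat G,
\]
where the inequality comes from~\eqref{eq:G}. Implicit differentiation gives
\[
\frac{d\hat u}{d\lambda}=\frac P{P+P'},\qquad\frac{d\hat v}{d\lambda}=-\frac{P'}{P+P'},\qquad\Gamma''=\frac{PP'}{P+P'}\asymp\rho(\hat u)\hat G=\frac{N(\lambda)}{\lambda^2}.
\]
Both $\rho(\hat u)$ and $\hat G=t-R(\hat v)$ increase with $\lambda$. Doubling $\lambda$ moves $\hat u$ and $\hat v$ by at most $\lambda$. By~\eqref{eq:G}, it therefore multiplies $\rho(\hat u)\hat G$ by at most $C$.

By~\eqref{eq:J}, $J(t)$ is the maximum of $-\Gamma(\lambda)-k\lambda$ over $0<\lambda\le\ln Q$. Let $\lambda_0$ be the maximizer, $y_0=y(\lambda_0)$ and $N=N(\lambda_0)$. Then $y_0\ge k$, with equality unless $\lambda_0=\ln Q$. Since $\Gamma(0+)=0$,
\[
J(t)=\int_0^{\lambda_0}\lambda\Gamma''(\lambda)\,d\lambda+\lambda_0(y_0-k).
\]
The integral is $\asymp N$ by the preceding paragraph. If $\lambda_0=\ln Q$, then~\eqref{eq:K} and~\eqref{eq:G} give
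\[
y_0=K(\rho(\hat v))+\rho(\hat v)\hat G\le C\rho(\hat v)\big(R'(\hat v)+\hat G\big)\le CN .
\]
Hence $J(t)\asymp N$ in all cases.

We now use the usual tilting argument. For a small $\kappa>0$ and $i=0,1,2$, put $\lambda_i=(1+i\kappa)\lambda_0$ and $y_i=y(\lambda_i)$. On $[\lambda_0,\lambda_2]$ we have $\Gamma''\asymp N/\lambda_0^2$. So $y_0-y_2\le C\kappa N/\lambda_0$, and for some $c_1>0$ depending only on $\delta$ and $Q$,
\[
\Gamma(\lambda_1)\ge\Gamma(\lambda_i)-(\lambda_1-\lambda_i)y_i+c_1\kappa^2N,\qquad i=0,2 .
\]
By the upper bound of Lemma~\ref{lem:laplace} at $\lambda_0$ and $\lambda_2$, each of the events $\{D(t)\ge y_0\}$ and $\{D(t)\le y_2\}$ contributes at most $e^{\Gamma(\lambda_1)-c_1\kappa^2N}$ to $\E e^{-\lambda_1D(t)}$. By the lower bound of that lemma, and since $N(\lambda_1)\asymp N$, the whole expectation is at least $e^{\Gamma(\lambda_1)-c_1\kappa^2N/2}$ for large $N$. At least half of it thus comes from $\{y_2<D(t)<y_0\}$, and
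\[
\Pr\{D(t)<y_0\}\ge\tfrac12e^{\lambda_1y_2+\Gamma(\lambda_1)-c_1\kappa^2N/2}\ge\tfrac12e^{\lambda_0y_0+\Gamma(\lambda_0)-C\kappa N}.
\]
Whether or not $\lambda_0=\ln Q$, we have $\theta^{y_0-k}=e^{-\lambda_0(y_0-k)}$. By Lemma~\ref{lem:red},
\[
\Pr\{T>t\}\ge\theta^{y_0-k+1}\Pr\{D(t)<y_0\}\ge\tfrac\theta2\,e^{-J(t)-C\kappa N}.
\]
Choosing $\kappa$ small and then $J_0$ large proves the first statement.

At the least integer $t$ with $J(t)\ge J_0$, we have $\Pr\{T>t\}\ge e^{-2(J_0+\ln Q)}$. For any smaller $\epsilon$, it follows that $J(t_\epsilon)\ge J_0$, and hence that $J(t_\epsilon)\ge(1-\eta)\ln(1/\epsilon)$. By convexity, $J(\tau+(1-\eta)(\tau_\epsilon-\tau))\le(1-\eta)\ln(1/\epsilon)$. This gives the lower bound on $t_\epsilon$.
\end{IEEEproof}

\begin{theorem}\label{thm:var}
Let $p\le1-\delta$. With constants depending only on $\delta$ and $Q$, for all $k$, $L$ and $\{p_i\}$,
\[
\operatorname{Var}T\asymp\sigma^2/\bar p^{\,2},\qquad|\E T-\tau|\le C\sqrt{\operatorname{Var}T}.
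\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:conc}, only the lower bound on the variance remains, and we can fix a constant $\chi\ge1$ with $\E T\le\tau+(\chi-1)\sigma/\bar p$. Put $t=\tau+\chi\sigma/\bar p$. We show that $J(t)\le C$.

By~\eqref{eq:sigma}, $m''(x)\ge cm''(\bar p)$ for $x\ge\bar p(1-1/\sigma)$. Writing $x=\bar p(1+s)$, we get $F(x)\ge c\sigma^3s^2$ for $s\ge-1/\sigma$. By convexity, $F(x)\ge c\sigma^2|s|$ for $s\le-1/\sigma$. So the function in~\eqref{eq:F}, which equals $\chi\sigma(1+s)-F(x)$, is positive only when $|s|\le C_2/\sigma$ for a constant $C_2$. There it is at most $C\sigma$.

If $\sigma\ge2C_2$, these values of $s$ correspond to a $z$-interval of length at most $C/\sigma$, by~\eqref{eq:reg}. If $\sigma<2C_2$, the interval $[v,u]$ in~\eqref{eq:J} has length at most $\ln Q\le C/\sigma$. In both cases $J(t)\le C$.

Apply Theorem~\ref{thm:exp}, with $\eta=1/2$, at the least integer $t'\ge t$ with $J(t')\ge J_0$. Since $J(t')\le\max\{J(t),J_0\}+\ln Q$, we get $\Pr\{T>\E T+\sigma/\bar p\}\ge c$. Hence $\operatorname{Var}T\ge c\sigma^2/\bar p^{\,2}$.
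\end{IEEEproof}

\subsection{Chunked Codes}
A chunked code splits the message into $q$ chunks of size $\alpha=k/q$. For each transmission, the sender picks a uniformly random chunk and applies a dense code to it. Let $T_{\rm c}$ be the time at which all chunks are decodable. Let $J_{\rm c}$ be the function~\eqref{eq:J} for the message size $\alpha$ and the success probabilities $p_i/q$.

\begin{theorem}\label{thm:cc}
Let $q\ge2$ and $0<\eta<1$. For every integer $t$ such that $J_{\rm c}(t)$ exceeds a constant depending only on $\eta$ and $Q$,
\[
1-\exp\big(-qe^{-(1+\eta)J_{\rm c}(t)}\big)\le\Pr\{T_{\rm c}>t\}\le qe^{-J_{\rm c}(t)} .
\]
\end{theorem}
\begin{IEEEproof}
Each chunk is carried by a dense code with parameters $\alpha$ and $\{p_i/q\}$, for which we may take $\delta=1/2$. Let $f$ be its probability of failure at time $t$. The union bound gives $\Pr\{T_{\rm c}>t\}\le qf$.

For a given link and slot, consider the $q$ indicators that a packet of a given chunk is received. At most one of them is nonzero, so they are negatively associated. A union of independent negatively associated families is negatively associated, and for such a family the expectation of a product of nonnegative increasing functions of disjoint sets of variables is at most the product of their expectations~\cite{JP}.

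Use independent finite marks for different chunks. Given the indicators, the chunks then decode independently. By Lemma~\ref{lem:mono}(i), the conditional decoding probability of a chunk is increasing in its own indicators. Hence $\Pr\{T_{\rm c}\le t\}\le(1-f)^q\le e^{-qf}$. Theorem~\ref{thm:exp} bounds $f$ from both sides.
\end{IEEEproof}

\section{Poisson Transmissions and Bernoulli Losses}
With independent Poisson transmissions, the successful packets on link $i$ form a Poisson process. Let $\varrho_i$ be its rate. Define $\tau$, $\bar p$, $\sigma$ and $J$ as before, with $p=e^{z_*}=\min_i\varrho_i$ and
\[
m(x)=\sum_{i=1}^L\sum_{j\ge0}\frac{\theta^jx}{\varrho_i-\theta^jx},\qquad H_t(z)=te^z+\sum_{i=1}^L\sum_{j\ge0}\ln\Big(1-\frac{\theta^je^z}{\varrho_i}\Big).
\]
The tail and moment bounds of Theorems~\ref{thm:upper}--\ref{thm:var} then hold for real $t$, with the constants for $\delta=1/2$.

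To see this, use slots of length $h\to0$ with $p_i=h\varrho_i$. The finite Markov chain of ranks converges to its continuous-time version. So $hT$ converges in law to the Poisson delay, which has a continuous distribution. After the substitutions $x\mapsto hx$, $z\mapsto z+\ln h$ and $t\mapsto t/h$, the functions $m$ and $H_t$ converge locally uniformly, with their derivatives, to those above. The set where $H_t'>k$ stays in a compact interval, so $J$ converges as well. Theorem~\ref{thm:conc} supplies the uniform integrability needed for the moments.

\section{Discussion}
\subsection{Comparison with the Earlier Bound}
Put $\ell=\ln(1/\epsilon)$ and $\lambda=\min\{\sqrt{(L+\ell)/k},1/2\}$. Take $u=z_*-\lambda$ and $v=z_*-2\lambda$ in~\eqref{eq:J}. By~\eqref{eq:K},
\[
\tau_\epsilon\le\frac{e^{2\lambda}}p\Big(k+\frac{L+\ell}\lambda+CL\Big)\le\frac1p\Big(k+C\sqrt{k(L+\ell)}+C(L+\ell)\Big).
\]
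In the range of~\eqref{eq:old}, the ratio of this overhead to~\eqref{eq:old} is $O((L\log(kL/\epsilon)/k)^{1/6})$, which tends to zero. This choice of $u$ and $v$ uses only the worst link. The optimal choice uses all the links, and Theorem~\ref{thm:exp} shows that, as $\epsilon\to0$, it leaves an error of only $o(\tau_\epsilon-\tau)$.

\subsection{Two Examples}
For identical links, the pair $(\beta_i,1+\beta_i)$ contributes $(1-p)/(p-x)$ to $m_i(x)/x$. The other pairs together contribute between $1/(p(Q-1))$ and $C/(pQ)$. Similarly, $K(x)\asymp Lx^2/(p-x)^2$ and $\sigma(x)^3\asymp K(x)p/(p-x)$. Hence, for all $k$ and $L$,
\[
\frac{L}{p(Q-1)}\le\tau-\frac{\big(\sqrt k+\sqrt{(1-p)L}\big)^2}p\le\frac{CL}{pQ},\qquad\frac\sigma{\bar p}\asymp\frac{(k+L)^{2/3}}{p\,(kL)^{1/6}} .
\]
For a fixed field, the cost of linear dependence thus exceeds the standard deviation once $L\gg k^{3/7}$. It is a constant fraction of the whole delay once $L$ is of order $k$ or more.

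Next, let one link have success probability $p$ and the other $L-1$ links have $p'>p$, with $p$, $p'$ and $Q$ fixed. Let $k_0$ be the contribution of the better links to $K(x)$ at $x=p$, which is proportional to $L-1$. Fix $0<\eta<1$. If $k\ge(1+\eta)k_0$, the worst link supplies a constant fraction of $K(\bar p)$, and $\sigma$ is of order $k^{1/2}$. If $k\le(1-\eta)k_0$, then $\bar p$ stays away from $p$, and $\sigma$ is of order $k^{1/3}$. Both ends of~\eqref{eq:sigma} therefore occur.

\subsection{Limitations}
We have excluded the case in which every link is lossless. The thresholds in Theorem~\ref{thm:exp} are not explicit, and we do not claim that the bound on early decoding in Theorem~\ref{thm:conc} has the best exponent. All probabilities are over both the code and the traffic. We have not studied the fluctuations of the average coding delay of~\cite{HB}, which averages over the traffic only.

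\begin{thebibliography}{99}
\bibitem{LMKE} D.~S. Lun, M.~M\'edard, R.~Koetter, and M.~Effros, ``On coding for reliable communication over packet networks,'' \emph{Physical Communication}, 2008; arXiv:cs/0510070.
\bibitem{PFS} P.~Pakzad, C.~Fragouli, and A.~Shokrollahi, ``Coding schemes for line networks,'' in \emph{Proc. IEEE ISIT}, 2005.
\bibitem{DDHE} T.~K. Dikaliotis, A.~G. Dimakis, T.~Ho, and M.~Effros, ``On the delay advantage of coding in packet erasure networks,'' arXiv:1211.3174. See also ``On the delay of network coding over line networks,'' arXiv:0910.3975.
\bibitem{HB} A.~Heidarzadeh and A.~H. Banihashemi, ``Coding delay analysis of dense and chunked network codes over line networks,'' arXiv:1207.6052, 2012.
\bibitem{MHL} P.~Maymounkov, N.~J.~A. Harvey, and D.~S. Lun, ``Methods for efficient network coding,'' in \emph{Proc. Allerton Conf.}, 2006.
\bibitem{Joh} K.~Johansson, ``Shape fluctuations and random matrices,'' \emph{Comm. Math. Phys.}, 2000.
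\bibitem{EJS1} E.~Emrah, C.~Janjigian, and T.~Sepp\"al\"ainen, ``Flats, spikes and crevices: the evolving shape of the inhomogeneous corner growth model,'' arXiv:1908.09319.
\bibitem{EJ} E.~Emrah and C.~Janjigian, ``Large deviations for some corner growth models with inhomogeneity,'' arXiv:1509.02234.
\bibitem{CP} I.~Corwin and L.~Petrov, ``Stochastic higher spin vertex models on the line,'' arXiv:1502.07374.
\bibitem{BC} A.~Borodin and I.~Corwin, ``Macdonald processes,'' \emph{Probab. Theory Related Fields}, 2014.
\bibitem{FV} P.~L. Ferrari and B.~Vet\H{o}, ``Tracy--Widom asymptotics for $q$-TASEP,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2015.
\bibitem{Bar} G.~Barraquand, ``A phase transition for $q$-TASEP with a few slower particles,'' \emph{Stochastic Process. Appl.}, 2015.
\bibitem{Rains} E.~M. Rains, ``A mean identity for longest increasing subsequence problems,'' arXiv:math/0004082.
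\bibitem{EJS2} E.~Emrah, C.~Janjigian, and T.~Sepp\"al\"ainen, ``Right-tail moderate deviations in the exponential last-passage percolation,'' arXiv:2004.04285.
\bibitem{LS} B.~Landon and P.~Sosoe, ``Tail estimates for the stationary stochastic six vertex model and ASEP,'' arXiv:2308.16812.
\bibitem{BCS} M.~Bal\'azs, E.~Cator, and T.~Sepp\"al\"ainen, ``Cube root fluctuations for the corner growth model associated to the exclusion process,'' \emph{Electron. J. Probab.}, 2006.
\bibitem{EGO} E.~Emrah, N.~Georgiou, and J.~Ortmann, ``Coupling derivation of optimal-order central moment bounds in exponential last-passage percolation,'' arXiv preprint, 2022.
\bibitem{BKS} M.~Bal\'azs, J.~Komj\'athy, and T.~Sepp\"al\"ainen, ``Microscopic concavity and fluctuation bounds in a class of deposition processes,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.
\bibitem{ACH} A.~Aggarwal, I.~Corwin, and M.~Hegde, ``Scaling limit of the colored ASEP and stochastic six-vertex models,'' arXiv:2403.01341.
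\bibitem{HsuB} J.~Hsu and P.~J. Burke, ``Behavior of tandem buffers with geometric input and Markovian output,'' \emph{IEEE Trans. Commun.}, 1976.
\bibitem{JP} K.~Joag-Dev and F.~Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, 1983.
\end{thebibliography}
\end{document}
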